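\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{O}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{The Exact Exponent of the Quantum Speedup for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum support vector machine (SVM) and its quantum-inspired counterparts replace the hinge loss by a squared loss, so that training becomes linear algebra. Here we determine the classical and quantum complexity of the original hinge-loss SVM in the same input model, with no assumption on rank or condition number. Let $\lambda$ be the regularization parameter. For the linear, inhomogeneous polynomial and Gaussian kernels on unit vectors, at small constant accuracy, the classical complexity is $\lambda^{-2\pm o(1)}$ and the quantum complexity is $\lambda^{-3/2\pm o(1)}$, up to logarithms of the data size. The speedup is thus the power $4/3$, which is less than quadratic. The lower bounds hold even for finding the class of one given point, a task that a quantum computer performs in time about $\lambda^{-1/2}$ under the squared loss. For the linear kernel we also find both complexities at every level of sparsity above a constant. There is no polynomial quantum speedup when the vectors have at most $\lambda^{-1/2}$ nonzero entries. The upper bounds combine indirect sampling with gradient descent. The lower bounds make an SVM reconstruct a recursively shared secret.
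\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} much can a quantum computer accelerate the support vector machine? In 2014, Patrick Rebentrost, Masoud Mohseni and Seth Lloyd gave a quantum SVM whose runtime is logarithmic in the number $m$ of data points and in their dimension $n$ \cite{qsvm}. In 2018, Ewin Tang showed that the data structure behind such algorithms also supports fast classical sampling \cite{tang}. In 2019, Chen Ding, Tian-Yi Bao and He-Liang Huang used this idea to remove the exponential advantage of the quantum SVM on low-rank, well-conditioned data \cite{dbh}. Their indirect sampling technique reaches the kernel matrix through the data matrix. They left open weaker conditions on the data, a lower complexity and an analysis for non-linear kernels, with the stated aim of locating the boundary between classical and quantum computing.

All of these SVM algorithms solve the least squares variant (LS-SVM), which is a linear system. For linear algebra the boundary is now fairly well understood. Nai-Hui Chia \textit{et al.} placed the LS-SVM in a general sampling framework \cite{chia}, and Ainesh Bakshi and Tang reduced the classical cost to the fourth power of the quantum cost in the Frobenius norm \cite{bt}. After quadratic lower bounds by Nikhil Mande and Changpeng Shao \cite{ms}, Shouvanik Chakrabarti \textit{et al.} proved in 2026 that the fourth power is necessary for sampling from the solution \cite{quartic}. The exponent matters, because quartic speedups may survive the overhead of early error-corrected hardware while quadratic ones probably will not \cite{babbush}.

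The SVM of Corinna Cortes and Vladimir Vapnik \cite{cv} uses the hinge loss and is not a linear system. It can be trained by stochastic gradient descent \cite{pegasos}, which has also been studied with noisy kernel values \cite{gentinetta}. At margin $\gamma$, there are algorithms with classical time $\tO((m+n)/\gamma^2)$ \cite{chw} and quantum time $\tO(\sqrt m/\gamma^4+\sqrt n/\gamma^8)$ \cite{lcw}. General black-box non-smooth optimization has no dimension-free quantum speedup \cite{gkns}, but that result concerns a different oracle and the output of a whole minimizer. These works leave room for the shortcut of \cite{qsvm}: keep the classifier in a quantum state, and read out only one overlap.

We show that the hinge loss admits no such shortcut, and we find the exact classical and quantum exponents. They are listed in Table~\ref{tab:main}. The regularization parameter $\lambda$ plays the role of the squared margin, so the first row reads $\gamma^{-4}$ against $\gamma^{-3}$. The same exponents govern training the whole classifier, estimating its objective value and classifying a single point.

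\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Complexity of the hinge-loss SVM, up to $\lambda^{\pm o(1)}$}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Data & Classical & Quantum\\
\midrule
arbitrary & $\lambda^{-2}$ & $\lambda^{-3/2}$\\
$s$-sparse, linear kernel & $\frac1\lambda\min\{s,\frac1\lambda\}$ & $\frac1\lambda\min\{s,\frac1{\sqrt\lambda}\}$\\
\bottomrule
\end{tabular}
\end{table}

Our algorithm takes the sampling of features and of tensor powers from \cite{fkv,dbh}. It groups gradient steps into dyadic blocks, in the manner of \cite{bs}, and removes the bias of quantum estimates as in \cite{sz}. The new point is that a block of $b$ steps moves the classifier by only about $\sqrt b$, so about $b$ sampled features describe the block.

For the lower bound we write the decoder of a recursive Shamir secret sharing \cite{shamir} as a set of margin constraints. Encoding a circuit by linear inequalities is an old idea \cite{dlr}, but the margin usually shrinks with the fan-in at every level. Because shares form an error-correcting code, our encoding loses only a factor $2$ per level, however large the fan-in is.

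\section{Preliminary}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $(u)_+=\max\{u,0\}$. The notation $\tO$ hides powers of $\log(mn/(\lambda\epsilon))$. The letter $C$ denotes constants that may change from line to line and may depend on the kernel. Arithmetic operations have unit cost. Every algorithm must succeed with probability at least $2/3$.

\subsection{Soft-margin SVM}
The data are unit vectors $x_1,\dots,x_m\in\mathbb R^n$ with labels $y_j=\pm1$.

\begin{definition}[Admissible kernels]
A kernel $\kappa(\ip{x}{x'})$ is admissible if $\kappa(u)=\sum_{d\ge0}a_du^d$ with $a_d\ge0$ and $\kappa(1)=1$, and the radius of convergence exceeds $1$.
\end{definition}

Examples are the linear kernel $u$, the polynomial kernels $((1+u)/2)^d$ and the Gaussian kernels $e^{(u-1)/\sigma^2}$. All of them have $a_1>0$. The feature vector $\phi(x)$ has coordinates
\[\phi(x)_{(i_1,\dots,i_d)}=\sqrt{a_d}\,x_{i_1}\cdots x_{i_d},\qquad d\ge0.\]
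It is a unit vector, and $\ip{\phi(x)}{\phi(x')}=\kappa(\ip{x}{x'})$.

As in \cite{dbh}, we take the hyperplane through the origin of the feature space. For $0<\lambda\le1$ the SVM minimizes
\[F(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{j=1}^m\big(1-y_j\ip{w}{\phi(x_j)}\big)_+ .\]
Let $w^*$ be the minimizer and $F^*=F(w^*)$. Since $F(0)=1$, we have $\|w^*\|^2\le2/\lambda$. By strong convexity,
\begin{equation}\label{eq:strong}
\tfrac\lambda2\|w-w^*\|^2\le F(w)-F^* .
\end{equation}
We study three tasks with accuracy $\epsilon$.
\begin{itemize}
\item \emph{Training:} list the nonzero coefficients of some $w=\sum_jc_j\phi(x_j)$ with $F(w)\le F^*+\epsilon$.
\item \emph{Evaluation:} estimate $F^*$ within $\epsilon$.
\item \emph{Classification:} given a unit vector $x$, estimate $\sqrt\lambda\ip{w^*}{\phi(x)}$ within $\epsilon$. This gives the class of $x$ whenever that quantity exceeds $\epsilon$ in absolute value.
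\end{itemize}

We also need the dual problem. For $\alpha\in[0,1]^m$ put
\[w(\alpha)=\frac1{\lambda m}\sum_j\alpha_jy_j\phi(x_j),\]
\[\Psi(\alpha)=\frac1m\sum_j\alpha_j-\frac\lambda2\|w(\alpha)\|^2 .\]
The inequality $(1-u)_+\ge\alpha_j(1-u)$ gives
\begin{equation}\label{eq:dual}
F(w)\ge\Psi(\alpha)+\tfrac\lambda2\|w-w(\alpha)\|^2 .
\end{equation}
By the minimax theorem $\max\Psi=F^*$. Hence $w(\alpha)=w^*$ for every maximizer $\alpha$.

\subsection{The sampling technique}
\begin{definition}[Access to the data]
Each data vector, and the query point, is stored in a binary tree. The leaves hold the entries, and each inner node holds the sum of squares below it. A classical query reads a node or a label, or samples an index $i$ of a chosen vector $x$ with probability $x_i^2$. A quantum query reads nodes or labels in superposition. For $s$-sparse data, the list of nonzero positions of each vector can be queried too.
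\end{definition}

Quantum queries prepare the state $\sum_ix_i|i\rangle$ at logarithmic cost \cite{kp}, so this model supplies the oracles of both \cite{qsvm} and \cite{dbh}. A quantum algorithm may also read its own classical memory in superposition.

To sample a coordinate $i$ of $\phi(x)$ with probability $\phi(x)_i^2$, we draw $d$ with probability $a_d$ and then sample $d$ times from $x$. The probabilities $a_d$ decay exponentially. Our algorithm samples $\mathrm{poly}(1/(\lambda\epsilon))$ coordinates and queries no others. With probability $0.99$ all of them have logarithmic degree, and then each feature sample or query costs $\tO(1)$.

\subsection{The preliminary results}
We invoke three known results.

\begin{lemma}[Quantum summation \cite{hamoudi}]\label{lem:sum}
Given quantum query access to $c\in\mathbb R^b$ and $0<\delta\le1$, one can estimate $\sum_lc_l$ within $\delta\|c\|$, with failure probability $\eta$, in time $\sqrt b/\delta$ times a power of $\log(2b/(\delta\eta))$. The norm $\|c\|$ need not be known.
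\end{lemma}

This is the mean estimator of \cite{hamoudi} applied to $bc_l$ with $l$ uniform, whose standard deviation is at most $\sqrt b\|c\|$.

\begin{lemma}[Uniform convergence \cite{bm}]\label{lem:unif}
Let $\hat F$ be the objective on $T$ independent uniform samples from the data. Then
$\E\sup_{\|w\|\le W}|\hat F(w)-F(w)|\le4W/\sqrt T$.
\end{lemma}

\begin{lemma}[Quantum query bounds]\label{lem:query}
Let $Q$ denote bounded-error quantum query complexity.
\begin{enumerate}
\item The acceptance probability of a $q$-query algorithm is a polynomial of degree at most $2q$ in the input bits \cite{beals}.
\item For even $\ell$ and even $G$ with $2\le G\le\ell/2$, deciding whether $\ell$ signs sum to $G$ or to $-G$ takes $\Omega(\ell/G)$ queries \cite{nw}.
\item For partial Boolean functions $f$ and $g$, the block composition satisfies $Q(f\circ g)=\Omega(Q(f)Q(g))$ \cite{hls,lmrss,kimmel}.
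\end{enumerate}
\end{lemma}

\section{SVM Algorithm with Indirect Sampling}

Alg.~\ref{alg:main} runs stochastic gradient descent on a sampled pool of data points. With a step size $\xi$ and $\theta=1-\xi\lambda$, the iterates are
\[w_0=0,\qquad w_{t+1}=\theta w_t+\xi g_tz_t .\]
Here $z_t$ is a random signed feature vector from the pool, and $g_t\in\{0,1\}$ records whether its estimated margin is below $1$. The vectors $w_t$ are never written down.

The binary expansion of $t$ splits $[0,t)$ into \emph{blocks} $I=[a,a+b)$, where $b$ is a power of two and $2b$ divides $a$. The block $I$ occurs exactly for $a+b\le t<a+2b$. We have
\begin{equation}\label{eq:blocks}
w_t=\sum_I\theta^{\,t-a-b}V_I,\quad V_I=\xi\sum_{t'\in I}\theta^{\,a+b-1-t'}g_{t'}z_{t'} .
\end{equation}
Each $V_I$ is sketched once, when its block is complete.

\begin{algorithm}[t]
\caption{Hinge-loss SVM with indirect sampling.}\label{alg:main}
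\begin{algorithmic}[1]
\State \textbf{Init:} Set $\xi=c\epsilon^2$ for a small constant $c\le\frac12$. Let $T=2^L$ be the least power of two with $T\ge1/(\lambda\xi^2)$. Set $R=\lceil L^2/\xi^2\rceil$ and $W_0=0$.
\State \textbf{Sample the pool:} Draw $T$ uniform data points. Denote their vectors $y\phi(x)$ by $\psi_1,\dots,\psi_T$, and define $\pi_i=\frac1T\sum_j\psi_{j,i}^2$.
\For{$t=0,\dots,T-1$}
\State\label{step:sketch} \textbf{Sample features:} If $t>0$, let $I$ be the last block of $[0,t)$. Draw $R|I|$ features $i_l$ from $\pi$, each by sampling from a uniformly chosen $\psi_j$. Store each with an estimate $h_l$ of $V_{I,i_l}/\pi_{i_l}$.
\State\label{step:margin} \textbf{Estimate the margin:} Draw $z_t$ uniformly from the pool. For every block $I$ of $[0,t)$, use its stored pairs to find an estimate $Y_{I,t}$ of $\frac1{R|I|}\sum_lh_lz_{t,i_l}$. Set $\hat u_t=\sum_I\theta^{\,t-a-b}Y_{I,t}$.
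\State \textbf{Update:} Set $g_t=1$ if $\hat u_t<1$ and $g_t=0$ otherwise. Set $W_{t+1}=\theta^2W_t+2\theta\xi g_t\hat u_t+\xi^2g_t$.
\EndFor
\State \textbf{Train:} Output $\bar w=\frac1T\sum_{t<T}w_t=\sum_tc_tz_t$, where $c_t=g_t(1-\theta^{T-1-t})/(\lambda T)$.
\State \textbf{Evaluate:} Output $\tilde F=\frac1T\sum_{t<T}\big(\frac\lambda2W_t+(1-\hat u_t)_+\big)$.
\State\label{step:class} \textbf{Classify:} Let $S=\sum_tc_t$. If $S=0$, output $0$. Otherwise draw $t$ with probability $c_t/S$ and $i$ with probability $z_{t,i}^2$, and form $\sqrt\lambda\,S\,\phi(x)_i/z_{t,i}$. Output the mean of $T$ such trials.
\end{algorithmic}
\end{algorithm}

The classical version computes the sums in Steps~\ref{step:sketch} and \ref{step:margin} exactly. The quantum version computes $Y_{I,t}$ by Lemma~\ref{lem:sum} with $\delta=1$. In Step~\ref{step:sketch} it needs an unbiased estimate. Let $h^{(j)}$ be the ratio of fresh estimates of the sums $V_{I,i}$ and $\pi_i$, obtained from Lemma~\ref{lem:sum} with $\delta=2^{-1-3j/4}$. The algorithm draws $J\ge1$ with $\mathbb P[J=j]=2^{-j}$ and stores
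\begin{equation}\label{eq:debias}
h=h^{(0)}+2^J\big(h^{(J)}-h^{(J-1)}\big).
\end{equation}

The following two theorems are our main result. The first is proved in Sections~\ref{sec:acc} and \ref{sec:com}, and the second in Section~\ref{sec:low}.

\begin{theorem}\label{thm:upper}
Fix an admissible kernel and let $0<\lambda,\epsilon\le1$. Training, evaluation and classification can be performed in classical time $\tO(\lambda^{-2})\,\mathrm{poly}(1/\epsilon)$ and in quantum time $\tO(\lambda^{-3/2})\,\mathrm{poly}(1/\epsilon)$. For the linear kernel on $s$-sparse data, classical time $\tO(s/\lambda)\,\mathrm{poly}(1/\epsilon)$ also suffices.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix an admissible kernel with $a_1>0$, a number $\delta>0$ and an accuracy $\epsilon\le a_1/200$. For all small $\lambda$, each of the three tasks requires
\[\Omega(\lambda^{-2+\delta})\ \text{classical and}\ \Omega(\lambda^{-3/2+\delta})\ \text{quantum}\]
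queries, already for some $m,n\le\mathrm{poly}(1/\lambda)$. For the linear kernel on $s$-sparse data, with $s$ at least a constant depending on $\delta$, each task requires
\begin{gather*}
\Omega\big(\lambda^{-1+\delta}\min\{s,\lambda^{-1}\}\big)\ \text{classical and}\\
\Omega\big(\lambda^{-1+\delta}\min\{s,\lambda^{-1/2}\}\big)\ \text{quantum}
\end{gather*}
queries. The same bounds hold for finding only the sign of $\sqrt\lambda\ip{w^*}{\phi(x)}$, under the promise that its absolute value exceeds $\sqrt{a_1}/10$.
\end{theorem}

\section{Accuracy}\label{sec:acc}

We first bound the errors of the estimated margins, and then the errors of the three outputs.

The quantum version makes $\mathrm{poly}(T)$ calls to Lemma~\ref{lem:sum}. We choose $\eta$ so that their failure probabilities sum to at most $0.01$. We then analyze the process in which each call is conditioned on success, given its input. This changes the law of the run by at most $0.01$ in total variation.

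Let $\hat F$ be the objective on the pool, with minimizer $\hat w$ and minimum $\hat F^*$. Until Subsection~\ref{sub:out}, expectations are conditional on the pool. Put
\[u_t=\ip{w_t}{z_t},\qquad E_t=|\hat u_t-u_t|,\]
\[\bar E=\frac1T\sum_tE_t,\qquad \Delta^2=\frac1T\sum_t\E E_t^2 .\]

\subsection{Descent with estimated margins}
Let $f_t(w)=\frac\lambda2\|w\|^2+(1-\ip{w}{z_t})_+$ and $G_t=\lambda w_t-g_tz_t$, so that $w_{t+1}=w_t-\xi G_t$. By induction $\|w_t\|\le1/\lambda$, and hence $\|G_t\|\le2$.

The choice of $g_t$ gives $g_t(1-u_t)\ge(1-u_t)_+-E_t$. For every $w$ we also have $(1-\ip w{z_t})_+\ge g_t(1-\ip w{z_t})$. Therefore $f_t(w_t)-f_t(w)\le\ip{G_t}{w_t-w}+E_t$, and
\begin{multline}\label{eq:step}
\|w_{t+1}-w\|^2\le\|w_t-w\|^2\\
+2\xi\big(f_t(w)-f_t(w_t)+E_t\big)+4\xi^2 .
\end{multline}
We sum this with $w=\hat w$, using $\|\hat w\|^2\le2/\lambda$ and $T\ge1/(\lambda\xi^2)$:
\begin{equation}\label{eq:regret}
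\frac1T\sum_tf_t(w_t)\le\frac1T\sum_tf_t(\hat w)+3\xi+\bar E .
\end{equation}
Since $z_t$ is independent of everything drawn before it,
\begin{equation}\label{eq:mean}
\frac1T\sum_t\E\hat F(w_t)\le\hat F^*+3\xi+\Delta .
\end{equation}

\subsection{Proof of $\Delta=O(\xi)$}
We use two theorems, whose proofs are in Appendix~\ref{app:acc}.

\begin{theorem}\label{thm:sketch}
In both versions of the algorithm, for every block $I$ of $[0,t)$,
\[\E\big(Y_{I,t}-\ip{V_I}{z_t}\big)^2\le C\,\frac{\E\|V_I\|^2+|I|}{R|I|}.\]
\end{theorem}

Theorem~\ref{thm:sketch} says that a sketch is accurate when $\|V_I\|^2$ is of order $|I|$. The trivial bound is only $|I|^2$. The next theorem shows that the smaller order holds on average.

\begin{theorem}\label{thm:move}
For each length $b$, the blocks of that length satisfy
\[\sum_{|I|=b}\E\|V_I\|^2\le CT(1+\Delta).\]
\end{theorem}

Each $\hat u_t$ involves at most $L$ blocks, each block is used $|I|$ times, and there are $L$ lengths. By (\ref{eq:blocks}) and the Cauchy--Schwarz inequality,
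\[\Delta^2\le\frac{CL}{RT}\sum_I\big(\E\|V_I\|^2+|I|\big)\le\frac{CL^2}{R}(1+\Delta).\]
The first inequality shows that $\Delta$ is finite. Since $R\ge L^2/\xi^2$, the second gives $\Delta=O(\xi)$.

\subsection{The errors of the outputs}\label{sub:out}
By Markov's inequality, each $O(\xi)$ bound in expectation below also holds with probability $0.99$.

\subsubsection{Training}
Convexity and (\ref{eq:mean}) give $\E[\hat F(\bar w)-\hat F^*]=O(\xi)$. When this gap is at most $1$, the vectors $\bar w$, $\hat w$ and $w^*$ all have norm at most $2/\sqrt\lambda$. On that ball, Lemma~\ref{lem:unif} gives $|\hat F-F|=O(\xi)$. Hence $F(\bar w)-F^*=O(\xi)$ and $|\hat F^*-F^*|=O(\xi)$.

\subsubsection{Evaluation}
The numbers $\|w_t\|^2$ obey the recursion of $W_t$ with $u_t$ in place of $\hat u_t$. As $1-\theta^2\ge\xi\lambda$,
\[\sum_t\big|W_t-\|w_t\|^2\big|\le\frac{2\xi}{1-\theta^2}\sum_tE_t\le\frac2\lambda\sum_tE_t .\]
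So $\tilde F$ is within $2\bar E$ of $H=\frac1T\sum_tf_t(w_t)$.

The average of the $f_t(\hat w)$ has mean $\hat F^*$ and standard deviation at most $\|\hat w\|/\sqrt T=O(\xi)$. Thus (\ref{eq:regret}) gives $\E(H-\hat F^*)_+=O(\xi)$. Since $\E H\ge\hat F^*$, we get $\E|H-\hat F^*|=O(\xi)$. It follows that $|\tilde F-F^*|=O(\xi)$.

\subsubsection{Classification}
We have $S\le1/\lambda$. A trial in Step~\ref{step:class} has mean $\sqrt\lambda\ip{\bar w}{\phi(x)}$ and second moment at most $\lambda S^2\le1/\lambda$. The mean of $T$ trials therefore has standard deviation at most $\xi$. By (\ref{eq:strong}), $\sqrt\lambda\|\bar w-w^*\|=O(\sqrt\xi)$.

With $\xi=c\epsilon^2$ and $c$ small, all three errors are at most $\epsilon$.

\section{Complexity}\label{sec:com}

Apart from Steps~\ref{step:sketch} and \ref{step:margin}, the algorithm takes time $\tO(T)$.

\subsection{Sampling of features}
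At most $RLT$ features are sampled in total. Each needs two sums of at most $T$ terms, which cost $\tO(T)$ classically. The expected quantum cost of (\ref{eq:debias}) is
\[\sum_{j\ge1}2^{-j}\,2^{3j/4}\,\mathrm{poly}(j)\,\tO(\sqrt T)=\tO(\sqrt T).\]
So Step~\ref{step:sketch} costs $\tO(RT^2)$ classically and $\tO(RT^{3/2})$ quantumly.

\subsection{Calculation of the margins}
Step~\ref{step:margin} evaluates at most $LT$ sums of at most $RT$ terms each. This is within the same bounds. The totals are $\tO(\lambda^{-2}\xi^{-6})$ and $\tO(\lambda^{-3/2}\xi^{-5})$. We stop any run that exceeds a large constant times its bound. The overall failure probability stays below $1/3$.

\subsection{Sparse data}
For the linear kernel on $s$-sparse data we omit the sketches. As in \cite{pegasos}, we store $w_t$ as a scalar times a sparse vector and compute $\hat u_t=u_t$ exactly. A step costs $\tO(s)$, and Section~\ref{sec:acc} applies with $\Delta=0$. This completes the proof of Theorem~\ref{thm:upper}.

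\section{Lower Bounds}\label{sec:low}

We define a bit that is hard to find, turn it into a linear SVM, and then pass to an arbitrary kernel. In this section constants may depend on the integer $B$ below.

\subsection{The hidden bit}
Fix an even $B\ge10$ and a prime $p$ with $B<p<2B$. Consider the complete $B$-ary tree of depth $D\ge1$, in which the children of a node $v$ are $v1,\dots,vB$.

A \emph{sharing} of $\beta\in\{\pm1\}$ gives every node a value $\val(v)\in\mathbb F_p$. The root has value $\beta$. Each inner node $v$ has a polynomial $P_v$ of degree at most $B/2$ with
\[P_v(0)=\val(v),\qquad P_v(c)=\val(vc)\quad(1\le c\le B).\]
The values of the leaves determine $\beta$ by interpolation. Put $\sigma_{v,a}=1$ if $\val(v)=a$, and $\sigma_{v,a}=-1$ otherwise.

Let $k$ be the power of $4$ with $B^D\le k<4B^D$. Let $\ell$ be a power of $2$ with $4\le\ell\le k$, and put $G=\max\{2,\ell/\sqrt k\}$. Then $G$ is even and $G\le\sqrt\ell$.

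\begin{definition}[The hidden bit problem]
For every leaf $v$ and every $a\in\mathbb F_p$, the input contains a string $\zeta^{v,a}\in\{\pm1\}^\ell$. It is promised that, for some sharing, each $\zeta^{v,a}$ sums to $\sigma_{v,a}G$. The task is to find $\beta$ by querying bits of the strings.
\end{definition}

\begin{theorem}\label{thm:bit}
The hidden bit problem requires $\Omega((B/8)^D\ell)$ classical queries and $\Omega((B/2)^D\min\{\ell,\sqrt k\})$ quantum queries.
\end{theorem}

The proof is in Appendix~\ref{app:low}. For large $B$, the cost is close to that of deciding all the strings one by one.

\subsection{The linear SVM}
For a list of vectors $z$, let $\E_z$ denote the average over the list, and put
\[F_0(w)=\tfrac{\lambda_0}2\|w\|^2+\E_z(1-\ip wz)_+ .\]
Write $w_0^*$ for its minimizer and $F_0^*$ for its minimum.

\begin{theorem}\label{thm:data}
There are a number $\lambda_0$ with $1\le1/(k\lambda_0)=O(D^34^D)$ and a standard basis vector $e_*$ for which the following holds. Each input of the hidden bit problem defines two lists $Z$ and $Z'$, of length and dimension $O(Dk^3)$, such that:
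\begin{enumerate}
\item The magnitudes of all entries, and the entries $\ip z{e_*}$, do not depend on the input. Each sign depends on at most one input bit.
\item Each vector has at most $\ell+B+1$ nonzero entries, $\|z\|\le4$ and $|\ip z{e_*}|\le k^{-1/2}$.
\item If $\ell=k$, then $\E_z\ip zy^2\le16/k$ for every unit vector $y$.
\item For $Z$, we have $\beta\sqrt{\lambda_0}\ip{w_0^*}{e_*}\ge1/6$.
\item For $Z'$, we have $F_0^*\le1/4$ if $\beta=1$ and $F_0^*\ge3/4$ if $\beta=-1$.
\end{enumerate}
\end{theorem}

The lists are constructed in Appendix~\ref{app:data}. Theorem~\ref{thm:data} says that an SVM with $\lambda_0$ close to $1/k$ already decodes all $B^D\approx k$ leaves.

\subsection{Passing to the kernel}
Let $z_1,\dots,z_{m/2}$ be one of the two lists, repeated a whole number of times, and let $0<\rho\le1/4$. For each $j$ and each $y=\pm1$ take the unit vector
\begin{equation}\label{eq:embed}
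x_{j,y}=y\rho z_j+\sqrt{1-\rho^2\|z_j\|^2}\;e'_{j,y}
\end{equation}
with label $y$. Here the $e'_{j,y}$ are new standard basis vectors, one for each point.

\begin{theorem}\label{thm:kernel}
Suppose that $\ell=k$ or that the kernel is linear. Let $\lambda=a_1\rho^2\lambda_0$, where $\rho^4\le10^{-8}a_1k\lambda_0$, and let $m\ge10^4/\lambda$. Then the SVM on the points (\ref{eq:embed}) satisfies $|F^*-F_0^*|\le10^{-4}$ and
\[\Big|\sqrt\lambda\ip{w^*}{\phi(e_*)}-\sqrt{a_1\lambda_0}\ip{w_0^*}{e_*}\Big|\le\frac{\sqrt{a_1}}{50}+\frac1k .\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. Because the data are spread over many directions, a mild shrinking makes the non-linear part of the kernel negligible.

\subsection{Proof of Theorem \ref{thm:lower}}
We may assume $\delta<1$. Choose $B$ so large that $B/8\ge(9B)^{1-\delta/2}$. By varying $\rho$, Theorem~\ref{thm:kernel} covers every
\[\lambda\le\lambda_D:=10^{-4}a_1\lambda_0\sqrt{a_1k\lambda_0}.\]
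By Theorem~\ref{thm:data}, $1/\lambda_D=O(D^{9/2}8^Dk)\le C(9B)^D$. Given $\lambda$, take the largest $D$ with $C(9B)^D\le1/\lambda$. Then $\lambda\le\lambda_D$ and
\begin{equation}\label{eq:size}
k\ge(B/8)^D=\Omega(\lambda^{-1+\delta/2}).
\end{equation}
We can take $m$ and $n$ polynomial in $1/\lambda$.

Take $\ell=k$. Each of the three tasks reveals $\beta$:
\begin{itemize}
\item With the list $Z'$, evaluation separates $F^*<0.26$ from $F^*>0.74$.
\item With the list $Z$, the query point $x=e_*$ and $k$ large,
\[\beta\sqrt\lambda\ip{w^*}{\phi(x)}\ge\sqrt{a_1}\Big(\frac16-\frac1{50}\Big)-\frac1k>\frac{\sqrt{a_1}}{10}.\]
So the class of $x$ is $\beta$.
\item On the same data, training returns $w$ with $\sqrt\lambda\|w-w^*\|\le\sqrt{a_1}/10$, by (\ref{eq:strong}). So $\ip w{\phi(e_*)}$ has sign $\beta$. It is computed with no further queries, because the numbers $\ip{x_{j,y}}{e_*}$ are known.
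\end{itemize}

By item 1 of Theorem~\ref{thm:data}, the labels, the inner nodes of all trees, the sampling distributions and the nonzero positions are known in advance. A classical or quantum query to the data is therefore simulated by at most two queries to the strings. Theorem~\ref{thm:bit} and (\ref{eq:size}) give the first pair of bounds.

For the linear kernel and $s\ge2B+4$, let $\ell$ be the largest power of two with $\ell\le\min\{s/2,k\}$. The points have at most $\ell+B+2\le s$ nonzero entries. The same argument gives the second pair of bounds. \hfill$\blacksquare$

\section{Discussion}

\subsection{The cause of the smaller speedup}
Take the linear kernel and replace the hinge loss by $\frac12(1-u)^2$. Let $X$ have columns $y_jx_j/\sqrt m$, so that $\|X\|_F=1$. Then $\sqrt\lambda w^*$ is obtained by applying $\sigma\mapsto\sqrt\lambda\sigma/(\sigma^2+\lambda)$ to the singular values of $X$ and multiplying by the uniform unit vector. This bounded function has polynomial approximations of degree $\tO(\lambda^{-1/2})$. Singular value transformation \cite{gslw} and a Hadamard test thus perform classification in time $\tO(\lambda^{-1/2})$ at constant accuracy.

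By Theorem~\ref{thm:lower}, restoring the hinge loss raises this quantum cost to its cube. The hinge loss ignores constraints that hold with room to spare. This lets the optimum select the correct polynomial at every node of the tree.

\subsection{The scope of the bounds}
The lower bounds are worst-case statements over the data and the query point. They do not settle the cost of predicting the label of a \emph{random} test point by a method that need not agree with the SVM. We have also not optimized the powers of $1/\epsilon$, and a factor $\lambda^{-o(1)}$ remains between the upper and lower bounds.

\section{Conclusion}
We have determined the classical and quantum exponents of the hinge-loss SVM in the input model of \cite{qsvm,dbh}. Indirect sampling attains the classical exponent for linear and non-linear kernels, without conditions on the spectrum of the data. A quantum computer lowers the exponent from $2$ to $3/2$ and no further, even when only one bit of output is wanted. For the linear kernel on sufficiently sparse data, stochastic gradient descent already has the optimal exponent among all quantum algorithms.

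\appendices

\section{Proof of Theorems in \ref{sec:acc}}\label{app:acc}

\subsection{Proof of Theorem \ref{thm:sketch}}
\begin{IEEEproof}
Condition on the run before $I$ is sketched. Write $V=V_I=\sum_{t'\in I}q_{t'}$ as in (\ref{eq:blocks}), so that $\|q_{t'}\|\le1$. Coordinates with $\pi_i=0$ vanish in the whole pool and can be ignored. Put
\[\Gamma_i=\frac{|V_i|+(\sum_{t'}q_{t',i}^2)^{1/2}}{\pi_i}.\]
We claim that a stored pair $(i,h)$ satisfies
\begin{equation}\label{eq:h}
\E[h\mid i]=V_i/\pi_i,\qquad \E[h^2\mid i]\le C\Gamma_i^2 .
\end{equation}
This is clear in the classical version.

In the quantum version, the terms of $\pi_i$ are nonnegative, so Lemma~\ref{lem:sum} estimates $\pi_i$ with relative error $\delta\le1/2$. Hence
\[|h^{(j)}-V_i/\pi_i|\le2\delta\Gamma_i=2^{-3j/4}\Gamma_i .\]
The expectation of (\ref{eq:debias}) telescopes to $\lim_j\E h^{(j)}=V_i/\pi_i$. Also $|h^{(0)}|\le2\Gamma_i$, and the correction term has second moment at most
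\[\sum_{j\ge1}2^j\big(3\cdot2^{-3j/4}\Gamma_i\big)^2=O(\Gamma_i^2).\]
This proves (\ref{eq:h}).

The vector $z_t$ is independent of the sketch, and $\E z_{t,i}^2=\pi_i$ for each fixed $i$. Therefore
\[\mu:=\E[h^2z_{t,i}^2]\le C\sum_i\pi_i^2\Gamma_i^2\le2C(\|V\|^2+|I|).\]
Let $r=R|I|$. Given $z_t$, the $r$ terms $h_lz_{t,i_l}$ are independent with mean $\ip V{z_t}$. Their average thus has mean squared error at most $\mu/r$. Quantum summation adds an error whose square is at most $r^{-2}\sum_lh_l^2z_{t,i_l}^2$, and this has expectation $\mu/r$. The total mean squared error is at most $4\mu/r$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:move}}
\begin{IEEEproof}
Let $I=[a,a+b)$, and let $\mathcal E_I$ be the sum of $\E E_t$ over the times $t\ge0$ in $[a-b,a+b)$. Take an integer $c\ge0$ with $a-b\le c\le a$.

We apply (\ref{eq:step}) with $w=w_c$. For $t\ge c$ we have $\E f_t(w_c)=\E\hat F(w_c)$. Also $f_t\ge0$ and $\xi\le1/2$. So for $t'\in\{a,a+b\}$,
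\[\E\|w_{t'}-w_c\|^2\le2b\,\E\hat F(w_c)+\mathcal E_I+2b .\]
Since $V_I=w_{a+b}-\theta^bw_a$, we can write
\[V_I=(w_{a+b}-w_c)-\theta^b(w_a-w_c)+(1-\theta^b)w_c .\]
The last term has squared norm at most $b\xi\lambda\|w_c\|^2\le b\hat F(w_c)$. Thus
\[\E\|V_I\|^2\le15b\,\E\hat F(w_c)+6\mathcal E_I+12b .\]

For $a=0$ we take $c=0$ and use $\hat F(0)=1$. For $a>0$ we average over $c\in[a-b,a)$. The windows $[a-b,a+b)$ are disjoint, since $2b$ divides $a$. Summing over the blocks gives
\[\sum_{|I|=b}\E\|V_I\|^2\le15b+15\sum_{t<T}\E\hat F(w_t)+6T\Delta+6T .\]
The theorem follows from (\ref{eq:mean}) and $\hat F^*\le1$.
\end{IEEEproof}

\section{Proof of Theorems in \ref{sec:low}}\label{app:low}

\subsection{Proof of Theorem \ref{thm:bit}}
\begin{IEEEproof}
Put $N=B^D$ and $\tau=(B/2+1)^D$. Draw a sharing from the root downwards, with each $P_v$ uniform given $P_v(0)$.

\emph{Privacy.} We claim that the joint law of any fewer than $\tau$ leaves is the same for every root value in $\mathbb F_p$. This is trivial at depth $0$. At depth $D$, call a child of the root heavy if its subtree contains at least $(B/2+1)^{D-1}$ of the chosen leaves. At most $B/2$ children are heavy, so their values are independent and uniform, whatever the root value is. Given the values of all children, the subtrees are independent. By induction, the chosen leaves below any other child have a law that does not depend on that child's value. The claim follows.

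\emph{Quantum queries.} Let $f$ map the leaf bits $\sigma_{v,a}$ to $\beta$. By privacy, a polynomial of degree below $\tau$ in these bits has the same mean for $\beta=1$ and $\beta=-1$. So $Q(f)\ge\tau/2$ by item 1 of Lemma~\ref{lem:query}. The hidden bit problem is $f$ composed with the function in item 2. By item 3 it needs $\Omega(\tau\ell/G)$ queries, and $\ell/G=\min\{\ell/2,\sqrt k\}$.

\emph{Classical queries.} We use a simulation in the spirit of \cite{bb,ckm}. Draw the strings independently and uniformly given their sums. We may assume that no bit is queried twice. Then the answers from one string are successive draws without replacement, whichever positions are asked. Put
\[q_0=\Big\lfloor\ell\Big(\frac{\tau}{80Np}\Big)^2\Big\rfloor .\]
Let $\nu$ be the total variation distance between the laws of the first $q_0$ answers under $\sigma=1$ and $\sigma=-1$.

If $q_0=0$, then $\nu=0$. Otherwise $\ell\ge6400q_0$. For each of these draws, the two conditional probabilities of a plus sign lie in $[1/4,3/4]$ and differ by at most $2G/\ell\le2/\sqrt\ell$. Each draw thus contributes at most $22/\ell$ to the relative entropy. By Pinsker's inequality,
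\[\nu\le4\sqrt{q_0/\ell}\le\tau/(20Np).\]

Each of the two laws is a mixture of a common law, with weight $1-\nu$, and a law depending on $\sigma$, with weight $\nu$. We can therefore simulate a $q$-query algorithm as follows. Mark each of the $Np$ strings independently with probability $\nu$. For a marked string, read its leaf and draw the first $q_0$ answers from the second component. For an unmarked string, draw them from the common law. When a string is queried more than $q_0$ times, read its leaf and continue with the true conditional law.

With probability at least $9/10$, fewer than $\tau/2$ strings are marked. This event is independent of the sharing. If $q\le\tau(q_0+1)/2$, the simulation then reads fewer than $\tau$ leaves. By privacy, every sequence of such adaptive reads has the same probability for both values of $\beta$. The two output laws are thus within $1/10$ in total variation, whereas success probability $2/3$ needs a distance of $1/3$. Hence
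\[q>\tau(q_0+1)/2=\Omega(\ell\tau^3/N^2)=\Omega(\ell(B/8)^D).\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:kernel}}
\begin{IEEEproof}
The dual objective $\Psi$ is concave. It is unchanged when $\alpha_{j,1}$ and $\alpha_{j,-1}$ are exchanged for all $j$ at once. So it has a maximizer with $\alpha_{j,1}=\alpha_{j,-1}=\alpha_j$, and we consider only such $\alpha$.

Let $\kappa_o(u)=(\kappa(u)-\kappa(-u))/2$. Then $|\kappa_o(u)-a_1u|\le|u|^3$ on $[-1,1]$. Expanding the square gives
\[\|\lambda w(\alpha)\|^2=\E_{j,j'}\big[\alpha_j\alpha_{j'}\kappa_o(\rho^2\ip{z_j}{z_{j'}})\big]+r,\]
where $j,j'$ are independent and uniform. The term $r\in[0,1/m]$ corrects the diagonal entries of the kernel matrix.

Let $\Psi_0$ be the dual of $F_0$, with $w_0(\alpha)=\E_j[\alpha_jz_j]/\lambda_0$. Replacing $\kappa_o(u)$ by $a_1u$ and dropping $r$ turns $\Psi$ into $\Psi_0$. If $\ell=k$, items 2 and 3 of Theorem~\ref{thm:data} give
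\[\E|\ip{z_j}{z_{j'}}|^3\le16\,\E\ip{z_j}{z_{j'}}^2\le4096/k .\]
Therefore, for every $\alpha$,
\[|\Psi(\alpha)-\Psi_0(\alpha)|\le\frac{2048\rho^4}{a_1k\lambda_0}+\frac1{2m\lambda}\le10^{-4}.\]
For the linear kernel the first term is absent, so item 3 is not needed. This proves $|F^*-F_0^*|\le10^{-4}$.

Now let $\alpha$ maximize $\Psi$. Then $\Psi_0(\alpha)\ge F_0^*-2\cdot10^{-4}$, and (\ref{eq:dual}) applied to $F_0$ gives
\[\sqrt{\lambda_0}\,\|w_0(\alpha)-w_0^*\|\le1/50 .\]
Finally,
\[\sqrt\lambda\ip{w^*}{\phi(e_*)}=\lambda^{-1/2}\,\E_j\big[\alpha_j\kappa_o(\rho\ip{z_j}{e_*})\big].\]
The linear term of $\kappa_o$ contributes $\sqrt{a_1\lambda_0}\ip{w_0(\alpha)}{e_*}$. The rest is at most
\[\lambda^{-1/2}\rho^3k^{-3/2}=\frac{\rho^2}{k\sqrt{a_1k\lambda_0}}\le\frac1k\]
in absolute value.
\end{IEEEproof}

\section{The construction of the datasets}\label{app:data}

We prove Theorem~\ref{thm:data}. Let $M=p^{B/2+1}$ be the number of polynomials of degree at most $B/2$ over $\mathbb F_p$. Put
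\[A=6(D+3)2^DM,\qquad K=(4p(D+1)+1)k,\]
and $\lambda_0=1/(4A^2K)$. Then $1\le1/(k\lambda_0)=O(D^34^D)$.

\subsection{The vectors}
The space has a basis vector $e_{v,a}$ for each node $v$ and each $a\in\mathbb F_p$, one basis vector $e_*$, and a block of $\ell$ coordinates indexed by the field $\mathbb F_\ell$. Let $\mathbf 1$ be the all-ones vector of that block. For $v$ at depth $d$, put
\[\hat e_{v,a}=\sqrt{\frac{B^d}k}\,e_{v,a},\qquad \hat e_*=\frac{e_*}{\sqrt K},\qquad \omega=\frac{\mathbf 1}{\sqrt{k\ell}} .\]
Note that $\|\omega\|^2=1/k$. There are $D+3$ groups of vectors.

1. For each depth $d<D$, the \emph{gate} group contains
\[z_{v,P}=\hat e_{v,P(0)}-\frac2B\sum_{c=1}^B\hat e_{vc,P(c)}+\omega\]
for all $v$ at depth $d$ and all $M$ polynomials $P$.

2. The \emph{leaf} group contains
\[z_{v,a,\chi}=\hat e_{v,a}-\frac{\sqrt\ell}{G\sqrt k}\;\zeta^{v,a}\circ\chi\]
for all leaves $v$, all $a\in\mathbb F_p$ and all $\ell(\ell-1)$ affine permutations $\chi$ of $\mathbb F_\ell$. The permuted string sits in the block. The average of $z_{v,a,\chi}$ over $\chi$ is $\hat e_{v,a}-\sigma_{v,a}\omega$.

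3. The \emph{output} group contains the two vectors
\[z_y=y\hat e_*-\hat e_{\mathrm{root},y}+\omega/2,\qquad y=\pm1 .\]

4. The \emph{test} group contains one vector. It is $\omega/A$ in $Z$ and $\hat e_*$ in $Z'$.

We repeat each group to length $MB^D\ell(\ell-1)$. Then we append copies of the \emph{anchor} $\omega/A$ until these copies form $3/4$ of the list. Each group forms a fraction $1/(4(D+3))$ of the list.

Items 1 and 2 follow by inspection, using $B^D\le k$ and $G\ge\ell/\sqrt k$.

For item 3, fix a unit vector $y$ and average within one group. The three parts of a gate vector have inner products with $y$ whose mean squares are at most $1/k$, $4/k$ and $1/k$. By the triangle inequality the mean square of their sum is at most $16/k$.

If $\ell=k$, then $G=\sqrt k$. Affine permutations are $2$-transitive, so two distinct coordinates of $\zeta^{v,a}\circ\chi$ have mean product $(G^2-k)/(k(k-1))=0$. Each of the two parts of a leaf vector thus has mean square at most $1/k$. All remaining vectors have norm at most $3/\sqrt k$. This proves item 3.

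\subsection{A separating hyperplane}
Define $w$ to equal $Ak\omega$ on the block, so that $\ip w\omega=A$. On the other coordinates define it by
\[\ip w{\hat e_*}=\beta A,\qquad\ip w{\hat e_{v,a}}=A\sigma_{v,a}+2^{D-d+1}-1,\]
where $d$ is the depth of $v$. For a gate vector,
\[\ip w{z_{v,P}}=1+A\Big(\sigma_{v,P(0)}+1-\frac2B\sum_c\sigma_{vc,P(c)}\Big).\]
If $P=P_v$, the bracket is $0$. Otherwise $P$ agrees with $P_v$ in at most $B/2$ places. Then the sum is at most $0$ and the bracket is nonnegative.

Leaf vectors and anchors have inner product exactly $1$ with $w$. Output vectors have inner product $A/2-2^{D+1}+1\ge1$, because $\sigma_{\mathrm{root},y}=y\beta$. So $w$ has zero hinge loss on $Z$, and also on $Z'$ when $\beta=1$. Moreover,
\[\|w\|^2\le(D+1)pk(2A)^2+A^2k+A^2K=2A^2K .\]
In these cases $F_0^*\le\lambda_0A^2K=1/4$.

\subsection{A dual certificate}
We give weights to the vectors that follow the true sharing. The gate vector $z_{v,P_v}$ at depth $d$ gets weight $(2/B)^d$. For each leaf $v$, the weight $(2/B)^D$ is divided equally among the vectors $z_{v,\val(v),\chi}$. The output vector $z_\beta$ gets weight $1$.

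In the weighted sum every $\hat e_{v,\val(v)}$ cancels. The total weight at depth $d$ is $2^d$. So the sum equals
\[\beta\hat e_*+\Big(\frac12+\sum_{d<D}2^d-2^D\Big)\omega=\beta\hat e_*-\frac\omega2 .\]

The weight of a vector divided by its frequency in the list is at most $4(D+3)2^DM=2A/3$. Let $\alpha(z)$ be this ratio times $3/(2A)$. Let $\alpha=1$ on the appended anchors and $\alpha=0$ elsewhere. Then $0\le\alpha\le1$, $\E_z\alpha\ge3/4$, and
\[\E_z[\alpha z]=\frac3{2A}\Big(\beta\hat e_*-\frac\omega2\Big)+\frac{3\omega}{4A}=\frac{3\beta}{2A}\hat e_* .\]
Consequently every vector $w'$ satisfies
\[F_0(w')\ge\E_z\big[\alpha(1-\ip{w'}z)\big]\ge\frac34-\frac{3\beta}{2A}\ip{w'}{\hat e_*}.\]

For $Z$, take $w'=w_0^*$ and use $F_0^*\le1/4$. We get $\beta\ip{w_0^*}{\hat e_*}\ge A/3$. Multiplying by $\sqrt{\lambda_0K}=1/(2A)$ proves item 4.

For $Z'$ with $\beta=-1$, also set $\alpha=6(D+3)/A\le1$ on the test group. This adds $3\hat e_*/(2A)$ to $\E_z[\alpha z]$, which becomes zero. Then $F_0\ge3/4$ everywhere. This proves item 5. \hfill$\blacksquare$

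\end{document}
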